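\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{hypL}{Hypothesis L}

\newcommand{\fmax}{f_{\max}}
\newcommand{\fmin}{f_{\min}}
\newcommand{\finf}{f_{\inf,i}}
\newcommand{\fr}{f_{\mathrm{rel}}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\newcommand{\Mf}{M_{\mathrm{full}}}
\newcommand{\Mp}{M_{\mathrm{part}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tricrit}{\textsc{Tri-Crit}}
\newcommand{\layers}{\textsc{Layers}}

\title{Energy, reliability and makespan optimization on arbitrary task
graphs: the asymptotic approximation threshold under the Small-Set
Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scheduling of an arbitrary task graph on $p$ identical
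speed-scalable processors, when a task that runs below a speed $\fr$ must be
executed twice to be reliable. The objective is to minimize the energy under a
deadline $D$. Aupy and Benoit approximated this problem for chains and for
independent tasks, and asked about general graphs. We assume that a task
executed twice may be slowed down to about $0.442\fr$, and we describe the
attainable ratios by an explicit curve $\beta^*(\alpha)$. This curve decreases
from $2.1605$ at $\alpha=1$ to $2$ at $\alpha\approx1.134$, and is constant
afterwards.

For all $\alpha>1$ and $\beta>\beta^*(\alpha)$, a deterministic polynomial time
algorithm finds a schedule with at most $\alpha$ times the optimal energy and
with makespan at most $\beta D+7\wmax/\fr$, where $\wmax$ is the largest task
weight. The additive term disappears if the two bounds are only required in
expectation. Under the Small-Set Expansion Hypothesis, both guarantees are
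NP-hard to obtain for every $\beta<\beta^*(\alpha)$.
\end{abstract}

\section{Introduction}

Lowering the speed of a processor saves energy, but it makes transient failures
more likely. A task that runs too slowly must therefore be executed a second
time, which costs both energy and processor time. The problem \tricrit{}
\cite{ABR,AB} captures this conflict. Given a task graph and $p$ processors, it
asks for a schedule of minimum energy that meets a deadline $D$ and gives each
task a prescribed reliability.

Aupy and Benoit \cite{AB} gave an approximation scheme for linear chains. For
independent tasks, they observed that the deadline has to be relaxed, and they
obtained $1+1/\beta^2$ times the optimal energy with makespan $\beta D$, for
$\beta$ close to~$2$. They left arbitrary task graphs as an open problem.

Arbitrary graphs raise two difficulties. First, the energy of a task is not a
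convex function of its duration: extra time is useless until there is enough of
it to pay for a second execution. Second, precedence constraints leave
processors idle, which already costs a factor $2$ at fixed speeds. The two
difficulties interact, since executing a task twice lengthens paths and also
occupies more processors. We determine how much they cost together.

\paragraph{Related work.}
The model comes from Aupy, Benoit and Robert \cite{ABR}, who proposed
heuristics for general graphs. Without reliability, Pruhs, van Stee and
Uthaisombut \cite{PSU} gave a polylogarithmic approximation of the makespan
under an energy budget. Bampis, Letsios and Lucarelli \cite{BLL} reduced the
ratio to $2-1/p$ by applying Graham's list scheduling \cite{Graham} to the
solution of a convex program; see \cite{SFMT} for the version with a deadline.
Our relaxation has the same path and area constraints as theirs.

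Non-convex durations also appear in the discrete time-cost tradeoff problem,
which has no bound on the number of processors. Skutella \cite{Skutella} rounds
its linear relaxation with a threshold that may be drawn at random, and our
random stretch follows this idea. Svensson \cite{SvenssonDVD} proved its
hardness with a construction based on cyclic shifts, which inspired the shifts
of Section~\ref{sec.hard}.

At fixed speeds, Svensson \cite{Svensson} showed that the ratio $2$ is optimal
under a variant of the Unique Games Conjecture due to Bansal and Khot
\cite{BK}. Bazzi and Norouzi-Fard \cite{BN} covered preemptive schedules under
a hypothesis on layered graphs. Their reduction alternates wide and thin
layers, and we keep this pattern. Jansen and Ohnesorge \cite{JO} recently made
the bound $2$ unconditional, by proving the property of layered graphs that
their adaptation of this reduction needs. We use only their conclusion on
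scheduling.

\paragraph{Main contributions.}
For $1\le\alpha\le5/4$, let
\begin{equation}\label{eq.curve}
\begin{gathered}
\sigma=\frac{\sqrt2\,\alpha}{3\alpha-2},\qquad
b(\alpha)=\sigma-\frac{3\alpha}{2}(\sigma-1)
+\frac{3\sqrt2\,\alpha}{4}\ln\sigma,\\
\beta_0(\alpha)=b(\alpha)+\frac1{\sqrt\alpha}.
\end{gathered}
\end{equation}
The function $\beta_0$ is continuous and decreasing (see
Lemma~\ref{lem.stretch}), and it equals $2$ at a point $\alpha_0\approx1.1339$.
We let $\beta^*(\alpha)=\beta_0(\alpha)$ for $\alpha\le\alpha_0$, and
$\beta^*(\alpha)=2$ for $\alpha\ge\alpha_0$.
\begin{center}
\begin{tabular}{c|cccc}
energy ratio $\alpha$ & $1$ & $1.05$ & $1.10$ & $\ge\alpha_0$\\ \hline
makespan ratio $\beta^*(\alpha)$ & $2.1605$ & $2.0931$ & $2.0351$ & $2$
\end{tabular}
\end{center}

Section~\ref{sec.fw} presents the model, including condition~\eqref{eq.floor}
on the minimum speeds, which we assume throughout. In Section~\ref{sec.algo},
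we reach every pair with $\alpha>1$ and $\beta>\beta^*(\alpha)$, on every graph
and for every~$p$. The guarantee holds deterministically up to an additive term
$7\wmax/\fr$ on the makespan, or in expectation with no additive term. The main
new tool is an \emph{elastic} list scheduling rule, in which an execution is
prolonged, and hence slowed down, while all processors are busy.

In Section~\ref{sec.hard}, we show that neither guarantee is possible for
$\beta<\beta^*(\alpha)$, unless P=NP. The flat part of the curve follows from
\cite{JO}. The curved part assumes the hypothesis of \cite{BN} with two
classes, which we derive from the Small-Set Expansion Hypothesis in the
appendix. Under either hypothesis, reliability thus makes the problem strictly
harder: near-optimal energy requires the makespan ratio
\[
\beta^*(1)=\frac52-\frac1{\sqrt2}+\frac{3\sqrt2}{8}\ln2,
\]
whereas the ratio $2$ suffices without reliability.

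\section{Framework}\label{sec.fw}

We use the model of \cite{AB}. The application is a directed acyclic graph on
tasks $T_1,\dots,T_n$, with weights $w_i>0$ and $\wmax=\max_iw_i$. There are
$p$ identical processors, where $p$ is part of the input. Each task is executed
once or twice. An execution runs without interruption on one processor, at a
constant speed in $[\fmin,\fmax]$. A task executed twice is called
\emph{replicated}, whether or not its executions use the same processor or the
same speed.

\subsection{Makespan}

An execution of $T_i$ at speed $f$ lasts $w_i/f$. For each edge $T_i\to T_j$,
all executions of $T_i$ must end before any execution of $T_j$ starts. The
schedule begins at time~$0$, and its makespan $M$ is the time at which the last
execution ends.

\subsection{Reliability}

An execution of $T_i$ at speed $f$ fails with probability
$q_i(f)=\lambda_0w_ie^{-df}/f$, where $\lambda_0>0$ and $d\ge0$. The product of
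these probabilities over the executions of $T_i$ must be at most $q_i(\fr)$,
for a given speed $\fr\le\fmax$. A single execution therefore needs a speed of
at least $\fr$. Two executions suffice if both have speed at least $\finf$,
where $q_i(\finf)^2=q_i(\fr)$.

Let $\kappa\approx2.2618$ be the largest root of $s^3-6s+2$. We assume that
\begin{equation}\label{eq.floor}
\max(\fmin,\finf)\le\fr/\kappa\approx0.442\,\fr\qquad\text{for all }i.
\end{equation}
The same bound on $\finf$, written $\frac{2c}{1+c}\fr$, appears in
\cite[Theorem~1]{AB}.

\subsection{Energy}

The power at speed $f$ is $f^3$, so an execution of $T_i$ consumes $w_if^2$.
The energy $E$ of a schedule is the sum over all executions.

\subsection{Optimization problem}

A schedule is \emph{valid} if it satisfies the constraints on processors,
precedence, speeds and reliability. \tricrit{} asks for the minimum energy
$\Eopt$ of a valid schedule with $M\le D$. We consider two kinds of polynomial
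time algorithms, whose guarantees apply whenever such a schedule exists.
\begin{itemize}
\item An \emph{asymptotic $(\alpha,\beta)$-approximation} returns a valid
schedule with $E\le\alpha\Eopt$ and $M\le\beta D+C\wmax/\fr$, for some constant
$C$.
\item An \emph{$(\alpha,\beta)$-lottery} returns a list of valid schedules with
probabilities, such that $\Ex[E]\le\alpha\Eopt$ and $\Ex[M]\le\beta D$.
\end{itemize}
In the proofs, we choose the units so that $\fr=1$, and we write
$\gamma=\sqrt\alpha$.

\section{Arbitrary task graphs}\label{sec.algo}

We first describe a relaxation and the inequalities that it satisfies
(Section~\ref{sec.char}), and we then round it (Section~\ref{sec.round}).
Except in Theorem~\ref{thm.algo} and in the last step of its proof, $\alpha$ is
a fixed number in $[1,5/4]$.

\subsection{Characterization}\label{sec.char}

The \emph{pace} of an execution is the inverse of its speed. Let
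$\bar s_i=1/\max(\fmin,\finf)$, so that $\bar s_i\ge\kappa$. A \emph{mode} of
$T_i$ is a pair $(k,s)$, meaning $k$ executions at pace $s$, where either $k=1$
and $1/\fmax\le s\le1$, or $k=2$ and $1\le s\le\bar s_i$.

A \emph{fractional schedule} gives each task a start time $t_i\ge0$ and a
probability distribution over its modes. This distribution defines a length, an
area and an energy per unit of weight:
\[
\ell_i=\Ex[s],\qquad a_i=\Ex[ks],\qquad e_i=\Ex[k/s^2].
\]
We require that $t_i+w_i\ell_i\le t_j$ for each edge $T_i\to T_j$, that
$t_i+w_i\ell_i\le D$ for each task, and that $\sum_iw_ia_i\le pD$. The energy
of the fractional schedule is $E_0=\sum_iw_ie_i$.

\begin{lemma}[Relaxation]\label{lem.lp}
For every fixed $\varepsilon>0$, a fractional schedule with
$E_0\le(1+\varepsilon)\Eopt$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Take an optimal schedule, and let $t_i$ be the first start time of $T_i$.
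Suppose that $T_i$ is executed at speeds $f_1$ and $f_2$, and let
$f^2=(f_1^2+f_2^2)/2$. Two executions at speed $f$ use the same energy. The
function $y\mapsto\ln q_i(\sqrt y)$ is convex, so
$q_i(f)^2\le q_i(f_1)q_i(f_2)$, and hence $1/f\le\bar s_i$. The function
$y\mapsto y^{-1/2}$ is convex, so $2/f\le1/f_1+1/f_2$. We give $T_i$ the mode
$(2,1/f)$ if $f\le1$, and the mode $(1,1/f)$ otherwise. Its length, area and
energy do not increase. Tasks executed once keep their mode. We obtain a
fractional schedule of energy at most $\Eopt$.

Now restrict the paces to a geometric grid of polynomial size, fine enough for
every pace to be rounded down to the grid within a factor
$\sqrt{1+\varepsilon}$. This rounding preserves the constraints and multiplies
the energy by at most $1+\varepsilon$. Finding the best fractional schedule on
the grid is a linear program.
\end{proof}

Our analysis puts a fixed price on processor time, namely
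$\nu=2/\kappa^3\approx0.1728$. The function $s\mapsto1/s^2+\nu s$ decreases on
$(0,\kappa]$ and increases afterwards. Since $\kappa^3+2=6\kappa$,
\begin{equation}\label{eq.nu}
\min_{s>0}\,2\Bigl(\frac1{s^2}+\nu s\Bigr)=\frac6{\kappa^2}=1+\nu.
\end{equation}
At this price, two executions at pace $\kappa$ cost as much as one execution at
pace~$1$.

\begin{lemma}\label{lem.ineq}
For each task of a fractional schedule, omitting the index $i$, we have:
\begin{enumerate}
\item[(i)] $a\ge\ell$ and $e\ge1/\ell^2$;
\item[(ii)] $e\ge(3-\ell)/2$, and $e\ge2/\ell^2$ if $\ell\ge2$;
\item[(iii)] $\alpha e+\nu a/\gamma\ge1+\nu$, and
$\alpha e+\nu a/\gamma\ge1/\ell^2+\nu\ell$ if $\ell\le1$;
\item[(iv)] if $e<2/\kappa^2$, then $s_0=\sqrt{2/e}$ satisfies $s_0\le\ell$ and
$2s_0\le a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from $k\ge1$ and Jensen's inequality.

(ii) The line $(3-s)/2$ is tangent to $2/s^2$ at $s=2$, and it lies below
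$1/s^2$ for $s\le1$. The function equal to $(3-s)/2$ for $s\le2$ and to $2/s^2$
for $s\ge2$ is thus convex, lies above this line, and is at most $k/s^2$ for
every mode. We apply Jensen's inequality to it.

(iii) For $s\le1$, the inequality $\alpha-1\ge1-1/\gamma$ gives
\[
\frac\alpha{s^2}+\frac{\nu s}\gamma\ \ge\ \frac1{s^2}+\nu s\ \ge\ 1+\nu.
\]
Taking $s=\ell$ and using (i) proves the second claim. The same display proves
the first claim for modes with $k=1$. For modes with $k=2$, we apply
\eqref{eq.nu} to the pace $s/\gamma$. We then average over the modes.

(iv) Since $e<1/2$, (ii) gives $\ell>2$ and then $s_0\le\ell$. Let
$\nu'=2/s_0^3<\nu$. Every mode satisfies $k(1/s^2+\nu's)\ge6/s_0^2$. Indeed,
for $k=2$ the minimum is reached at $s=s_0$. For $k=1$ the left side is at
least $1+\nu'$, which is at least $6/s_0^2$ because $s_0\ge\kappa$. Averaging
gives $e+\nu'a\ge6/s_0^2$, that is, $a\ge2s_0$.
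\end{proof}

A task that is given a time $ws$, with $1/\fmax\le s\le\bar s_i$, and two
processors can be completed with energy $w\,g(s)$, where
\[
g(s)=\begin{cases}1/s^2&\text{if }s\le1,\\
\min(1,2/s^2)&\text{if }s\ge1.\end{cases}
\]
The function $g$ is non-increasing. For $1<s<2$ it exceeds the value $(3-s)/2$
available in the relaxation. We make up for this gap by multiplying lengths by
a random \emph{stretch} $S\in[1,\sigma]$, whose distribution is given by
\begin{equation}\label{eq.S}
\Pr[S\le y]=\alpha\Bigl(\frac32-\frac{3\sqrt2}{4y}\Bigr)
\qquad\text{for }1\le y<\sigma.
\end{equation}
Note that $1<\sigma\le\sqrt2$. The right side of \eqref{eq.S} is positive,
increasing, and tends to $\frac32-\frac{3\alpha}4<1$. It therefore defines a
distribution with atoms at $1$ and at $\sigma$.

\begin{lemma}[Random stretch]\label{lem.stretch}
We have $\Ex[S]=b(\alpha)$, and $b$ is non-increasing. Moreover, for
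$1\le\ell\le2$,
\[
\Ex\bigl[g(\min(S\ell,2))\bigr]\le\alpha\,\frac{3-\ell}2.
\]
\end{lemma}

\begin{proof}
We have $\Ex[S]=\sigma-\int_1^\sigma\Pr[S\le y]\,dy=b(\alpha)$. When $\alpha$
grows, $\sigma$ decreases and \eqref{eq.S} increases, so $\Ex[S]$ does not
increase.

Let $\ell_0=\sqrt2/\sigma=3-2/\alpha$, so that $\alpha(3-\ell_0)/2=1$. For
$\ell\le\ell_0$, the inequality holds because its left side is at most $1$. For
$\ell_0\le\ell\le\sqrt2$, we have $S\ell\le2$, and
\begin{align*}
\ell^2\,\Ex[g(S\ell)]&=\Ex\bigl[\min(\ell^2,2/S^2)\bigr]
=\int_0^\ell2x\Pr\bigl[S<\sqrt2/x\bigr]\,dx\\
&=\ell_0^2+\alpha\int_{\ell_0}^\ell\Bigl(3x-\frac32x^2\Bigr)dx
=\alpha\,\ell^2\,\frac{3-\ell}2.
\end{align*}
For $\sqrt2\le\ell\le2$, the left side equals $\Ex[\max(2/(S\ell)^2,1/2)]$,
which is convex in $\ell$. The inequality holds at both ends of this interval,
and hence on all of it.
\end{proof}

\subsection{Approximation algorithm for \tricrit}\label{sec.round}

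Fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer. We discretize $S$ as
follows. For $u\in[j\varepsilon,(j+1)\varepsilon)$, let $\tilde S(u)$ be the
quantile of $S$ at level $(j+1)\varepsilon$, rounded up to a multiple of
$\varepsilon$. Then $\tilde S$ is a non-decreasing step function from $[0,1)$
to $[1,3/2]$. For a uniform $u$, the variable $\tilde S(u)$ stochastically
dominates $S$ and has mean at most $b(\alpha)+2\varepsilon$.

\paragraph{Sketch of the algorithm.}
The first step computes the fractional schedule of Lemma~\ref{lem.lp}, and sets
the energy target $\bar E=(1+\varepsilon)\alpha E_0$.

The second step chooses a stretch $S_i\in[1,3/2]$ for each task, as explained
in Lemma~\ref{lem.allot}, and derives an \emph{allotted pace} $s_i$.
\begin{itemize}
\item $T_i$ is \emph{fast} if $\ell_i<1$. We let $s_i=\ell_i$.
\item $T_i$ is \emph{slow} if $\alpha e_i<2/\kappa^2$. We round
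$\sqrt{2/(\alpha e_i)}$ down to a rational, within a factor
$\sqrt{1+\varepsilon}$, and we let $s_i$ be the maximum of this rational and
$\kappa$. By Lemma~\ref{lem.ineq}(iv),
\begin{equation}\label{eq.slow}
\kappa\le s_i\le\sqrt{2/(\alpha e_i)}\le\min(\ell_i,\,a_i/2)/\gamma.
\end{equation}
In particular, a slow task is not fast.
\item Otherwise, $T_i$ is \emph{medium}. We let $s_i=\min(S_i\ell_i,\kappa)$.
\end{itemize}
In all cases $s_i\le S_i\ell_i$. A task is \emph{replicable} if $s_i>\sqrt2$.

The third step simulates a list schedule. Whenever a processor is free and an
execution is ready, we start that execution. When a replicable task is first
started, we decide whether to replicate it, by a rule given later. If it is
replicated, its second execution has priority over all others. An instant is
\emph{full} if all $p$ processors are busy, and \emph{partial} otherwise. The
durations are as follows.
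\begin{itemize}
\item A task executed once lasts $w_i\min(s_i,1)$.
\item Each execution of a replicated slow task lasts $w_is_i$.
\item Each execution of a replicated medium task is \emph{elastic}. It ends as
soon as it has run during $w_is_i$ units of partial time, or during $w_i\kappa$
units of time in total.
\end{itemize}
After the simulation, each execution receives the constant speed that
corresponds to its duration.

\medskip
The guarantees of the algorithm are the following.

\begin{theorem}\label{thm.algo}
Assume \eqref{eq.floor}. Let $\alpha>1$ and $\beta>\beta^*(\alpha)$, or let
$\alpha>\alpha_0$ and $\beta=2$. There is a deterministic polynomial time
algorithm that returns, on every feasible instance of \tricrit, a valid
schedule with
\[
E\le\alpha\Eopt\qquad\text{and}\qquad M\le\beta D+7\min(D,\wmax/\fr).
\]
There is also an $(\alpha,\beta)$-lottery.
\end{theorem}

The proof uses one lemma for the second step and one for the third. Let
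$\omega=\min(D,\wmax)$. A task that is not fast has $\ell_i\ge1$, and hence
$w_i\le\omega$.

\begin{lemma}[Allotted paces]\label{lem.allot}
If each $S_i$ is distributed as $\tilde S(u)$ for a uniform $u$, then
$\Ex[\sum_iw_ig(s_i)]\le\bar E$. Moreover, we can compute in polynomial time
stretches such that $\sum_iw_ig(s_i)\le\bar E$ and such that, along every path
of the graph,
\[
\sum w_is_i\le(b(\alpha)+2\varepsilon)D+\omega.
\]
\end{lemma}

\begin{proof}
We check that $\Ex[g(s_i)]\le(1+\varepsilon)\alpha e_i$. For a fast task this
follows from Lemma~\ref{lem.ineq}(i), and for a slow task it holds by
construction. For a medium task with $\ell_i\le2$, we have
$s_i\ge\min(S_i\ell_i,2)$, and we use Lemmas~\ref{lem.stretch}
and~\ref{lem.ineq}(ii). For a medium task with $\ell_i>2$, we have
$g(s_i)\le\max(2/\ell_i^2,2/\kappa^2)\le\alpha e_i$.

For the second claim, we spread the values of the stretch over time. Let
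$\psi_u(t)=\tilde S((t/D+u)\bmod1)$ and $S_i=\psi_u(t_i)$. If $u$ is uniform,
each $S_i$ has the required distribution, so $\sum_iw_ig(s_i)\le\bar E$ for
some $u$. As a function of $u$, the vector $(S_i)$ has at most $n/\varepsilon$
breakpoints, and we try all its values.

Along a path, the intervals $I_i=[t_i,t_i+w_i\ell_i)$ are disjoint subsets of
$[0,D)$. On $[0,D)$, the function $\psi_u$ is non-decreasing except for at most
one downward jump. If this jump is not interior to $I_i$, then
$w_is_i\le S_i|I_i|\le\int_{I_i}\psi_u$. At most one task of the path remains.
If it is fast or slow, then $s_i\le\ell_i$. If it is medium, then
$s_i-\ell_i\le s_i(1-1/S_i)\le\kappa/3<1$. In both cases
$w_is_i\le\int_{I_i}\psi_u+\omega$. We conclude because
$\int_0^D\psi_u\le(b(\alpha)+2\varepsilon)D$.
\end{proof}

Write $M=\Mf+\Mp$, where the two terms measure the full and the partial
instants.

\begin{lemma}[Elastic list scheduling]\label{lem.elastic}
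Whichever replicable tasks are replicated, the schedule is valid, and:
\begin{enumerate}
\item[(i)] a task that is replicated, or that is not replicable, consumes at
most $w_ig(s_i)$;
\item[(ii)] $\Mp$ is at most the largest sum $\sum w_is_i$ along a path;
\item[(iii)] $E+\nu p\,\Mf\le\bar E+\nu pD/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
A single execution has its pace in $[1/\fmax,1]$. An elastic execution has its
pace in $[s_i,\kappa]$. A replicated slow task has pace
$s_i\le\ell_i\le\bar s_i$. This proves validity and~(i).

(ii) We follow Graham's argument. Take the execution that ends last. Among the
executions of the predecessors of its task, take the one that ends last, and
continue in this way until a task has no predecessor. At any instant when none
of the selected executions runs, one of them has all its predecessors completed
and is waiting. Such an instant is full. Finally, the selected execution of
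$T_i$ runs during at most $w_is_i$ units of partial time.

(iii) Charge each execution its energy, plus $\nu$ times the full time during
which it runs. The charges add up to $E+\nu p\,\Mf$. It suffices to show that
the charge of $T_i$, divided by $w_i$, is at most
$r_i=\alpha e_i+\nu a_i/\gamma$, since $\sum_iw_ir_i\le\bar E+\nu pD/\gamma$.

If $T_i$ is executed once, this is Lemma~\ref{lem.ineq}(iii). If $T_i$ is slow
and replicated, the charge is at most $2(1/s_i^2+\nu s_i)$. This expression
increases beyond $\kappa$, so it is at most $r_i$ by \eqref{eq.slow}.

Consider now an elastic execution, with final pace $s$. If $s=\kappa$, its
charge is at most $(1+\nu)/2$ by \eqref{eq.nu}. If $s<\kappa$, it has run
during exactly $w_is_i$ units of partial time, and its charge is
\[
\frac1{s^2}+\nu(s-s_i)\le\frac1{s_i^2}<\frac12,
\]
because $1/s^2+\nu s$ decreases on $[s_i,\kappa]$. The two executions together
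are charged at most $1+\nu\le r_i$.
\end{proof}

Inequality (iii) shows that $\Mf$ is close to $D/\gamma$, or smaller, as soon as
the energy is close to $\bar E$. We should therefore replicate just enough
tasks to reach the target.

\begin{proof}[Proof of Theorem~\ref{thm.algo}]
We first analyze the algorithm for a rational $\alpha\in[1,5/4]$. Let $E_1$ be
the energy of the schedule in which no task is replicated. In this schedule,
$T_i$ has pace $\min(\ell_i,1)\le\ell_i\le a_i$, whatever the stretches. The
area constraint gives $\Mf\le D$, and Graham's argument gives $\Mp\le D$. If
$E_1\le\bar E$, we return this schedule, whose makespan is at most $2D$. Assume
from now on that $E_1>\bar E$.

\emph{Deterministic algorithm.} We use the stretches computed in
Lemma~\ref{lem.allot}. During the simulation, we maintain an estimate $\hat E$
of the energy. A replicated task counts for $w_ig(s_i)$ until it is completed,
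and then for its actual energy. Every other task, started or not, counts for
the energy of its single execution. Thus $\hat E$ starts at $E_1$, never
increases, and ends at $E$. The rule is the following: \emph{a replicable task
is replicated if and only if $\hat E>\bar E$ just before it starts.}
Simultaneous events are handled one at a time.

If we had $E>\bar E$, every replicable task would have been replicated.
Lemma~\ref{lem.elastic}(i) would then give $E\le\sum_iw_ig(s_i)\le\bar E$.
Hence $E\le\bar E$.

Next we bound $E$ from below. A new task starts only when a processor is free
and no second execution is waiting. At most $p$ tasks are therefore in progress
at any time. Consider the event that first makes $\hat E\le\bar E$. No task is
chosen for replication after it. The only terms of $\hat E$ that change at this
event or later belong to the tasks in progress at this event, including the one
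that starts or ends there. Each of these terms decreases by at most
$w_i\le\omega$. Hence $E\ge\bar E-p\omega$.

Lemma~\ref{lem.elastic}(iii) now gives $\Mf\le D/\gamma+\omega/\nu$. Since
$1/\nu<6$, Lemmas~\ref{lem.allot} and~\ref{lem.elastic}(ii) give
\[
M\le(\beta_0(\alpha)+2\varepsilon)D+7\omega.
\]

\emph{Lottery.} Give all tasks the same stretch $\tilde S(u)$, with $u$
uniform, and replicate every replicable task. This defines a distribution over
at most $1/\varepsilon$ schedules, with $\Ex[E]\le\bar E$ and
$\Ex[\Mp]\le(b(\alpha)+2\varepsilon)D$. Mix it with the schedule of energy
$E_1$, in such proportions that $\Ex[E]=\bar E$. The bound on $\Ex[\Mp]$ still
holds, since $b(\alpha)\ge1$. Every schedule of the mixture satisfies
Lemma~\ref{lem.elastic}(iii), so $\Ex[\Mf]\le D/\gamma$. Hence
$\Ex[M]\le(\beta_0(\alpha)+2\varepsilon)D$.

\emph{Running time.} A simulation has $O(n)$ events. Their times are integer
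combinations of the numbers $w_i$, $w_is_i$ and $w_i\kappa$, with coefficients
of polynomial length. All computations can thus be done exactly, in polynomial
time, in the fixed field $\mathbb Q(\kappa)$.

\emph{Choice of the parameters.} Let $(\alpha,\beta)$ be as in the theorem.
Since $\beta_0$ is continuous and decreasing, there is a rational
$\alpha'\in[1,5/4]$ with $\alpha'<\alpha$ and $\beta_0(\alpha')<\beta$. We run
the algorithm with $\alpha'$, and with $\varepsilon$ so small that
$(1+\varepsilon)^2\alpha'\le\alpha$ and
$\beta_0(\alpha')+2\varepsilon\le\beta$. Then $\bar E\le\alpha\Eopt$. As
$\beta\ge2$, the bounds hold in all cases.
\end{proof}

\section{Inapproximability of \tricrit}\label{sec.hard}

We now show that the curve $\beta^*$ cannot be improved. We present the
complexity assumption in Section~\ref{sec.layers}, and the reduction in
Section~\ref{sec.red}.

\subsection{Layered graphs}\label{sec.layers}

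An instance of $\layers(K,\delta)$ consists of sets $U_1,\dots,U_K$ of the same
size, with arcs from each $U_t$ to $U_{t+1}$. The problem is to distinguish
between two cases.
\begin{itemize}
\item \textsc{Yes}: the vertices can be labeled with $0$ and $1$ so that labels
never decrease along an arc, and so that the fraction of ones in each layer is
within $\delta$ of $1/2$.
\item \textsc{No}: for each $t<K$, any two subsets of $U_t$ and $U_{t+1}$ of
density at least $\delta$ are joined by an arc.
\end{itemize}

\begin{hypL}
For all $K$ and all $\delta\in(0,1/4)$, $\layers(K,\delta)$ is NP-hard.
\end{hypL}

This is the case $Q=2$ of \cite[Hypothesis~5]{BN}.
Proposition~\ref{prop.sse}, in the appendix, shows that it follows from the
Small-Set Expansion Hypothesis.

\begin{theorem}\label{thm.hard}
Unless P=NP, \tricrit{} has no asymptotic $(\alpha,\beta)$-approximation and no
$(\alpha,\beta)$-lottery in the following cases:
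\begin{enumerate}
\item[(a)] $\alpha\ge1$ and $\beta<2$;
\item[(b)] $1\le\alpha<\alpha_0$ and $\beta<\beta^*(\alpha)$, assuming
Hypothesis~L.
\end{enumerate}
This holds even for instances that satisfy \eqref{eq.floor} and have
$\fmax=\fr$.
\end{theorem}

We need three lemmas for part (b). The first one lets us replace vertices by
words. Given a finite set $\Gamma$, let $X_t=U_t^\Gamma$. We put an arc from
$x\in X_t$ to $x'\in X_{t+1}$ if $x_j\to x'_j$ is an arc for every
$j\in\Gamma$.

\begin{lemma}\label{lem.tensor}
In the \textsc{No} case, any two subsets of $X_t$ and $X_{t+1}$ of density at
least $|\Gamma|\delta$ are joined by an arc.
\end{lemma}

\begin{proof}
We use induction on $|\Gamma|$. In each of the two subsets, at least a fraction
$\delta$ of the values of the first coordinate have a fiber of density at least
$(|\Gamma|-1)\delta$. Two such values, one on each side, are joined by an arc.
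We apply the induction hypothesis to their fibers.
\end{proof}

The second lemma turns the hidden labels into time offsets. Let $L$ be a large
integer, let $W$ be the set of integers in $[L/\sqrt2,L]$, and let
\[
\Gamma=\prod_{w\in W\cup\{L+1\}}\mathbb Z_w,\qquad
\xi=|\Gamma|\,2^{-|\Gamma|/2}.
\]
The group $\Gamma$ acts on vectors indexed by $\Gamma$, through
$(h\cdot y)_j=y_{j-h}$. For $w\in W$, let $h_w\in\Gamma$ be equal to $-L$ in
the factor $\mathbb Z_w$, and to $0$ in the other factors.

\begin{lemma}[Offsets]\label{lem.offset}
There is a function $\Theta:\{0,1\}^\Gamma\to\mathbb N$ with the following
properties, where probabilities refer to a uniform $y$.
\begin{enumerate}
\item[(i)] If $y\le y'$ in every coordinate, then $\Theta(y)\le\Theta(y')$.
\item[(ii)] For $w\in W$, the number $L+\Theta(h_w\cdot y)-\Theta(y)$ is always
at least $w$. It equals $2w$ with probability at least $L/w-1-\xi$.
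\item[(iii)] Each residue of $\Theta(y)$ modulo $L+1$ has probability at most
$1/(L+1)+\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $y$ \emph{free} if no nonzero $h$ fixes it. A nonzero $h$ has at most
$|\Gamma|/2$ cycles on $\Gamma$, so $y$ is free with probability at least
$1-\xi$. Choose a representative $y^0$ in each free orbit, and let
$\phi(h\cdot y^0)=h$. Let $\phi=0$ on the other orbits. We read the components
$\phi_w(y)$ as integers in $[0,w)$, and we define
\[
\Theta(y)=\sum_{w\in W\cup\{L+1\}}\phi_w(y)+(L+1)^2\sum_{j\in\Gamma}y_j.
\]
The first sum lies in $[0,(L+1)^2)$, which proves (i).

The second sum is constant on each orbit. On a free orbit, $\phi$ is uniform on
$\Gamma$, and its component $\phi_{L+1}$ makes $\Theta$ uniform modulo $L+1$.
This proves (iii).

For (ii), the number equals $L\ge w$ if $y$ is not free. If $y$ is free, then
$h_w$ changes only $\phi_w$, from which it subtracts $L-w\in[0,w)$ modulo $w$.
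The number is then $w$ if $\phi_w(y)\ge L-w$, and $2w$ otherwise. The second
case concerns a fraction $(L-w)/w$ of the orbit.
\end{proof}

The third lemma gives the mixture of task weights that matches the stretch
\eqref{eq.S}. Fix $\alpha\in[1,\alpha_0)$. Let $\mu$ be the measure on
$[1,\sigma]$ with density $3/2$ and with an additional atom of mass $1/2$
at~$1$. Let
\[
N=\int\frac{3-\sqrt2/s}{2}\,d\mu(s),\qquad B=\frac1{2\gamma^3}.
\]

\begin{lemma}\label{lem.dual}
For every $S\ge1$, we have $S+\int\min(1,s^2/S^2)\,d\mu(s)\ge3\sigma/2$.
Moreover,
\[
\frac{3\sigma}2+\frac3{2\gamma}=\beta_0(\alpha)+\alpha(N+B).
\]
\end{lemma}

\begin{proof}
For $S\le\sigma$, the integral equals
\[
\frac1{2S^2}+\frac{S^3-1}{2S^2}+\frac32(\sigma-S)=\frac{3\sigma}2-S.
\]
For $S\ge\sigma$, it equals $\sigma^3/(2S^2)$, and
$S/2+S/2+\sigma^3/(2S^2)\ge3\sigma/2$ by the inequality of arithmetic and
geometric means.

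Next, $N=\frac94\sigma-\frac32-\frac{3\sqrt2}4\ln\sigma-\frac{\sqrt2}4$. By
\eqref{eq.curve},
\[
b(\alpha)+\alpha N=\sigma+\frac{3\alpha\sigma-\sqrt2\,\alpha}4
=\frac{3\sigma}2.
\]
Finally, $1/\gamma+\alpha B=3/(2\gamma)$.
\end{proof}

\subsection{Reduction to \tricrit}\label{sec.red}

\begin{proof}[Proof of Theorem~\ref{thm.hard}(a)]
For every $\varepsilon>0$, it is NP-hard to approximate within $2-\varepsilon$
the makespan of unit jobs with precedence constraints on identical machines
\cite[Theorem~3 and the preceding paragraph]{JO}. Take such an instance, with
optimum $T$. Place $R$ copies of it in series, for a large constant $R$. Let
$\fr=\fmax=1$, take $\fmin$ and $\lambda_0$ small enough for \eqref{eq.floor},
and let $D=RT$; we can try all values of the integer $T$. Either kind of
algorithm yields a valid schedule with $M\le\beta RT+C$. Every execution lasts
at least $1$, so one of the copies gives a schedule of the unit jobs with
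makespan at most $(\beta+C/R)T$. For large $R$, this ratio is less than $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.hard}(b)]
The reduction uses five constants, namely the integers $L$, $Z$, $1/f_0$, $P$
and $1/\delta$. They are chosen in this order, each one large enough in terms
of the previous ones. We write $o(1)$ for a quantity that tends to $0$ as
$L\to\infty$ under these choices, uniformly over instances and schedules. Let
$\delta'=|\Gamma|\delta$, and let $\Theta_{\max}$ be the maximum of $\Theta$.

\paragraph{Construction.}
For $w\in W$, let $z_w=\sqrt2\,w/L\in[1,\sqrt2]$. Move the mass of $\mu$ to the
nearest points $z_w$, and let $\mu_w$ be the mass received by $z_w$. We set
\[
n_w=\Bigl\lfloor\frac{Z\mu_w}w\Bigr\rfloor+1,\qquad
n_0=\Bigl\lceil\frac Z{4\gamma^3f_0^3}\Bigr\rceil.
\]
Uniformly over the $2$-Lipschitz functions $F:[1,\sqrt2]\to[0,1]$, we then have
\begin{equation}\label{eq.disc}
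\frac1Z\sum_{w\in W}n_w\,w\,F(z_w)=\int F\,d\mu+o(1).
\end{equation}

Take an instance of $\layers(2P,\delta)$, and let $X$ be the common size of the
sets $X_t$. We create $2P$ layers of tasks. Each task of layer $t$ has an
\emph{entry word} and an \emph{exit word} in $X_t$.
\begin{itemize}
\item Odd layers are \emph{thin}. For each $x\in X_t$ and each $w\in W$, there
are $n_w$ tasks of weight $w$, with entry word $x$ and exit word $h_w\cdot x$.
\item Even layers are \emph{wide}. For each $x\in X_t$, there are $n_0$ tasks
of weight $f_0$, with entry and exit word $x$.
\end{itemize}
A task of layer $t$ precedes a task of layer $t+1$ if there is an arc from the
exit word of the former to the entry word of the latter. We set
\[
D=P(L+1)+\Theta_{\max},\qquad
p=\Bigl\lceil\frac{2n_0X}L\Bigr\rceil+2(\Theta_{\max}+1)X\sum_{w\in W}n_w.
\]
Since $f_0$ is chosen after $L$ and $Z$, we have $p=(1+o(1))\,2n_0X/L$.
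Finally, let $\fr=\fmax=1$, $\fmin=f_0$, $d=0$ and $\lambda_0=f_0^2/L$. Then
$\finf=\sqrt{\lambda_0w_i}\le f_0$, and \eqref{eq.floor} holds. The instance
has polynomial size, and $\wmax=L$.

Let $\Lambda=ZX$. We define the \emph{cost} of a schedule as $E/\Lambda+M/L$.

\paragraph{The \textsc{Yes} case.}
For a word $x$, let $\Theta(x)$ be the value of $\Theta$ on its vector of
labels. In each layer, the labels of a uniform word are within total variation
distance $\delta'$ of the uniform distribution on $\{0,1\}^\Gamma$.

For $0\le i<P$, give layer $2i+1$ the nominal interval $[i(L+1),i(L+1)+L]$, and
give layer $2i+2$ the unit interval that follows. A task with nominal interval
$[\tau,\tau']$, entry word $x$ and exit word $x'$ receives the window
$[\tau+\Theta(x),\tau'+\Theta(x')]$. By Lemma~\ref{lem.offset}(i), these
windows respect the precedence constraints. They all lie in $[0,D]$.

By Lemma~\ref{lem.offset}(ii), a thin task of weight $w$ has a window of length
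at least $w$. If the length is $2w$, we run two parallel executions at speed
$1/2$, for an energy $w/2$. Otherwise we run one execution at speed $1$. The
average energy per unit of weight is at most
\[
1-\frac{L/w-1-\xi-\delta'}2=\frac{3-\sqrt2/z_w}2+o(1).
\]
By \eqref{eq.disc}, a thin layer consumes at most $(N+o(1))\Lambda$. A wide
task has a window of length $1$, in which we run two parallel executions at
speed $f_0$. A wide layer thus consumes $2f_0^3n_0X=(B+o(1))\Lambda$.

It remains to count processors. Fix a unit slot. A word of a wide layer uses
this slot when its offset takes one specific value. For different wide layers,
these values are distinct and congruent modulo $L+1$. By
Lemma~\ref{lem.offset}(iii), the number of such words is at most
\[
\Bigl(\frac1{L+1}+\xi+P\delta'\Bigr)X\le\frac XL.
\]
Moreover, at most $\Theta_{\max}+1$ thin layers are active at any time. At most
$p$ executions therefore run simultaneously, and they can be assigned to
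processors in the order of their start times. The instance is feasible, and
$\Eopt\le P(N+B+o(1))\Lambda$.

We have $D/L=P(1+o(1))$ and $\wmax/L=1$. An asymptotic
$(\alpha,\beta)$-approximation thus returns a valid schedule of cost at most
\begin{equation}\label{eq.yes}
P\bigl(\beta+\alpha(N+B)+o(1)\bigr).
\end{equation}
Since the cost is linear, the list returned by an $(\alpha,\beta)$-lottery also
contains such a schedule.

\paragraph{The \textsc{No} case.}
Consider any valid schedule, with no condition on its makespan. Say that
$x\in X_t$ \emph{closes} when the last task of layer $t$ with exit word $x$
ends. Say that it \emph{opens} when the first task of layer $t$ with entry word
$x$ starts. Let $\tau_0=0$, and let $\tau_t$ be the largest time such that at
least a fraction $\delta'$ of $X_t$ closes at that time or later.

Less than a fraction $\delta'$ of $X_t$ closes after $\tau_t$. Also, less than
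a fraction $\delta'$ of $X_{t+1}$ opens before $\tau_t$, since otherwise
Lemma~\ref{lem.tensor} would exhibit a violated precedence constraint. The maps
$x\mapsto h_w\cdot x$ are bijections. Hence, for each weight present in layer
$t$, at least a fraction $1-2\delta'$ of the tasks of that weight are executed
entirely within $[\tau_{t-1},\tau_t]$. We call these tasks \emph{confined}.

Let $\Delta_t=\tau_t-\tau_{t-1}>0$, and let $E_t$ be the energy of layer $t$.
Since $\sum_t\Delta_t\le M$, the cost is at least
$\sum_t(E_t/\Lambda+\Delta_t/L)$.

Suppose that layer $t$ is thin, and let $S=\Delta_t/L$. Some task of weight $L$
is confined, and $\fmax=1$, so $S\ge1$. A confined task of weight $w$ is
executed either once at speed $1$, or twice at speeds at least $w/\Delta_t$. It
consumes at least $w\min(1,z_w^2/S^2)$. By \eqref{eq.disc} and
Lemma~\ref{lem.dual},
\[
\frac{E_t}\Lambda+\frac{\Delta_t}L\ge\frac{3\sigma}2-o(1).
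\]

Suppose that layer $t$ is wide, and let
$\theta=\Lambda/(Lp)=(1+o(1))\,2\gamma^3f_0^3$. Charge each execution of a
confined task its energy plus $\theta$ times its duration. These durations add
up to at most $p\Delta_t$, so the total charge is at most
$E_t+\Lambda\Delta_t/L$. An execution at speed $f$ is charged
\[
f_0\Bigl(f^2+\frac\theta f\Bigr)\ge3f_0\Bigl(\frac\theta2\Bigr)^{2/3}
=(3+o(1))\,\gamma^2f_0^3.
\]
A replicated task is charged at least twice this amount. A task executed once
is charged at least $f_0$, which is larger. Therefore
\[
\frac{E_t}\Lambda+\frac{\Delta_t}L\ge(1-o(1))\,\frac{6\gamma^2f_0^3\,n_0}Z
\ge\frac3{2\gamma}-o(1).
\]

We sum over the layers and use Lemma~\ref{lem.dual}. Every valid schedule has
cost at least
\begin{equation}\label{eq.no}
P\bigl(\beta_0(\alpha)+\alpha(N+B)-o(1)\bigr).
\end{equation}

\paragraph{Conclusion.}
Since $\beta<\beta_0(\alpha)$, the bound \eqref{eq.yes} is smaller than
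\eqref{eq.no} for large $L$. We can then solve $\layers(2P,\delta)$ by running
the algorithm and checking the validity and the cost of its output.
\end{proof}

\section{Conclusion}

Under condition \eqref{eq.floor}, and assuming the Small-Set Expansion
Hypothesis or Hypothesis~L, the asymptotic approximation threshold of
\tricrit{} on arbitrary graphs is the curve $\beta^*$. Its two terms have
separate causes. The term $b(\alpha)$ is the average stretch of the paths that
is needed to make replication worthwhile. The term $1/\sqrt\alpha$ is the time,
in units of $D$, during which all processors are busy. Elastic executions keep
the first effect from increasing the second, and the reduction shows that the
two cannot be made to overlap.

Three points are not settled here. We do not know whether a single schedule can
reach $\beta^*$ with no additive term when some tasks are comparable in length
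to the deadline. We have not determined the curve when the minimum speeds
violate \eqref{eq.floor}. Finally, our lower bound for $\alpha<\alpha_0$ is
conditional. It uses nothing but Hypothesis~L, and the layered graphs of
\cite{JO} are the natural way to remove this assumption.

\appendix
\section*{Appendix: from Small-Set Expansion to layered graphs}

The notation of this appendix is independent of the scheduling notation. In a
regular edge-weighted graph, a \emph{random edge} is one step of the random
walk from a uniform vertex. For a set $A$ of vertices, let $\pi(A)$ be its
density, and let $\operatorname{in}(A)$ be the probability that a random edge
has both ends in $A$.

We use the Small-Set Expansion Hypothesis \cite{RS} in the following equivalent
form; see \cite[Appendix~A.2]{RST} and \cite[Conjecture~8]{Manurangsi}. For
every small $\eta>0$ and every integer $R\ge2$, there is $\rho\in(0,1/(2R)]$
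such that it is NP-hard to distinguish between:
\begin{itemize}
\item \textsc{Yes}: some set $A$ has $\pi(A)=\rho$ and
$\operatorname{in}(A)\ge(1-\eta)\rho$;
\item \textsc{No}: every set $A$ with $\rho/R\le\pi(A)\le R\rho$ has
$\operatorname{in}(A)\le\eta\,\pi(A)$.
\end{itemize}
The bound on $\rho$ is no restriction, because a random half of the vertices
contains about a quarter of the edges.

We always have $\operatorname{in}(A)\le\pi(A)$, and $\operatorname{in}$ is
monotone. After rounding the weights, we may thus assume that a random edge is
a uniform element of a list of polynomial length, and that:
\begin{itemize}
\item $\operatorname{in}(A)\le2\pi(A)$ for all $A$;
\item in the \textsc{Yes} case, some $A$ has $\pi(A)=\rho$ and
$|\operatorname{in}(A)-\rho|\le2\eta\rho$;
\item in the \textsc{No} case, $\operatorname{in}(A)\le2\eta R\rho$ whenever
$\pi(A)\le R\rho$.
\end{itemize}

\begin{proposition}\label{prop.sse}
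The Small-Set Expansion Hypothesis implies Hypothesis~L.
\end{proposition}

As in \cite{RS}, we work with words of length about $1/\rho$. We first prove an
isoperimetric inequality in the spirit of \cite{Talagrand}.

Consider a property of sets of vertices and edges, called \emph{good}, that is
preserved by adding elements. Draw independent letters $Y_1,\dots,Y_{r+m}$,
where the first $r\ge1$ are random edges and the last $m\ge1$ are uniform
vertices. Let $\chi_i$ be the indicator that the letters form a good set, but
do not once the $i$-th letter is removed. Let $z_i$ be the average of $\chi_i$
over $Y_i$, the other letters being fixed.

\begin{lemma}\label{lem.iso}
If the letters form a good set with probability in $[\delta,1-\delta]$, then
\[
\Ex\sqrt{r\,z_r}+\Ex\sqrt{m\,z_{r+m}}\ge\delta/4.
\]
\end{lemma}

\begin{proof}
Let $\Ex_i$ denote the expectation given $Y_1,\dots,Y_i$. Let $I$ be the
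indicator that the letters form a good set, and let $d_i=\Ex_iI-\Ex_{i-1}I$.
The difference $I-\chi_i$ does not depend on $Y_i$, so
$d_i=\Ex_i\chi_i-\Ex_{i-1}\chi_i$. Minkowski's integral inequality, for the
$L^2$ norm in the variable $Y_i$, gives
\[
\Ex_{i-1}[d_i^2]\le\Ex_{i-1}\bigl[(\Ex_i\chi_i)^2\bigr]
\le\bigl(\Ex_{i-1}\sqrt{z_i}\bigr)^2.
\]
By symmetry, the last expression is unchanged if we replace $z_i$ by $z_r$ when
$i\le r$, and by $z_{r+m}$ when $i>r$. Consider the non-negative martingale
\[
H_i=\Ex_i\bigl[\sqrt{r\,z_r}+\sqrt{m\,z_{r+m}}\bigr].
\]
Then $\Ex_{i-1}[d_i^2]$ is at most $H_{i-1}^2/r$ for $i\le r$, and at most
$H_{i-1}^2/m$ for $i>r$.

Stop the martingale $d_1+\dots+d_i$ at the first $i\ge0$ such that
$H_i>\delta/2$. By the maximal inequality, such an $i$ exists with probability
at most $2H_0/\delta$. The stopped martingale has variance at most
$2(\delta/2)^2$. If there is no such $i$, its final value is $I-\Ex I$, whose
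absolute value is at least $\delta$. By Chebyshev's inequality, this has
probability at most $1/2$. Hence $2H_0/\delta\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.sse}]
Fix $K$ and $\delta$. Choose an integer $J$ with $2/\sqrt J<\delta/12$, and let
$\zeta=\delta\,2^{-JK}/4$. Choose $R$, and then $\eta$, such that
\[
\frac{\sqrt2}{\zeta\sqrt R}<\frac\delta{12},\qquad
\sqrt{2\eta R}<\frac\delta{12}.
\]
Let $\rho$ be given by the hypothesis, and let
\[
r=\Bigl\lceil\frac{\ln2}\rho\Bigr\rceil,\qquad
m_t=2^{J(t-1)}\Bigl\lceil\frac\zeta\rho\Bigr\rceil\quad(1\le t\le K).
\]
Since $\rho\le\zeta$, we have $r\rho\le1$ and $m_K\rho\le\delta/2$.

\paragraph{Construction.}
The \emph{cover} of a set of letters consists of these letters, together with
all edges incident to its vertex letters. Each layer $U_t$ is a copy of the set
of words made of $r$ edges from the list and $m_K$ vertices. For $x\in U_t$,
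let $C_t(x)$ be the cover of its $r$ edges and of its first $m_t$ vertices. We
put an arc from $x\in U_t$ to $x'\in U_{t+1}$ if
$C_t(x)\subseteq C_{t+1}(x')$. This graph has polynomial size.

\paragraph{The \textsc{Yes} case.}
Label $x\in U_t$ with $1$ if $C_t(x)$ contains a vertex of $A$ or an edge
inside $A$. Labels do not decrease along arcs. The label is $1$ exactly when
one of the $r$ edge letters lies inside $A$, or one of the first $m_t$ vertex
letters lies in $A$. The second event has probability at most $\delta/2$. The
first has probability $1-(1-\operatorname{in}(A))^r$, which is within
$5(\eta+\rho)\le\delta/2$ of $1/2$.

\paragraph{The \textsc{No} case.}
Suppose that $\mathcal A\subseteq U_t$ and $\mathcal B\subseteq U_{t+1}$ have
density at least $\delta$ and are not joined by an arc. Call a set of letters
good if its cover contains $C_t(x)$ for some $x\in\mathcal A$. Let $F(r',m)$ be
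the probability that $r'$ random edges and $m$ uniform vertices form a good
set. This function is non-decreasing, $F(r,m_t)\ge\delta$, and
$F(r,m_{t+1})\le1-\delta$. Lemma~\ref{lem.iso} thus applies to every $m$ in
$(m_t,m_{t+1}]$. Let
\[
\Delta(m)=\bigl[F(r,m)-F(r,m-1)\bigr]+\bigl[F(r-1,m+1)-F(r-1,m)\bigr].
\]
Over this range, the numbers $\Delta(m)$ add up to at most $2$, and the numbers
$1/m$ add up to at least $J/2$. We fix an $m$ in the range with
$m\Delta(m)\le4/J$. Since $J\ge4$ and $m\ge\zeta/\rho$, we also have
$\Delta(m)\le\rho/\zeta$.

For the vertex letters, $\Ex[z_{r+m}]=F(r,m)-F(r,m-1)$, and hence
\[
\Ex\sqrt{m\,z_{r+m}}\le\sqrt{m\Delta(m)}<\delta/12.
\]

For the edge letters, fix all letters except $Y_r$. If they form a good set,
let $A=\emptyset$. Otherwise, let $A$ be the set of vertices whose addition
makes them good. Then
\[
\Ex[\pi(A)]=F(r-1,m+1)-F(r-1,m)\le\rho/\zeta.
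\]
If adding an edge makes the letters good, then so does adding either of its
ends, because the cover of that end contains the edge. Thus
$z_r\le\operatorname{in}(A)$. If $\pi(A)\le R\rho$, this gives
$rz_r\le2\eta R$. If $\pi(A)>R\rho$, it gives
$rz_r\le2\pi(A)/\rho\le2\pi(A)^2/(R\rho^2)$. Therefore
\[
\Ex\sqrt{r\,z_r}\le\sqrt{2\eta R}+\frac{\sqrt2\;\Ex[\pi(A)]}{\rho\sqrt R}
<\frac\delta6.
\]
The two bounds add up to less than $\delta/4$, which contradicts
Lemma~\ref{lem.iso}.
\end{proof}

\end{document}
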